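# Growth and Renewal Theorems for Continuous Linear Programming Problems with Convolution Kernels

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Levinson [1], extending Tyndall [2], proves existence and duality for Bellman's bottleneck problem [3] with a general Volterra kernel on a fixed interval $[0,T]$. About the dependence on $T$ his method gives only the exponential bound of Gronwall's lemma. The economic question behind the problem, in [3] and in Dorfman, Samuelson, and Solow [4], is how much can be produced when $T$ is large. Here the exact order of growth will be found for every expanding, time-invariant technology, provided that all goods are supplied and all activities have positive value. For indecomposable technologies an asymptotic formula will be proved which extends the renewal theorem to linear programs.

Inequalities between matrices or vectors, including strict ones, hold entry by entry. The transpose of $A$ is $A'$, the sum of the absolute values of its entries is $|A|$, and $E$ is the identity matrix. The letters $c$ and $C$ denote positive constants independent of $T$. Throughout,

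- $B\geqslant0$ is a constant $n\times m$ matrix with no zero column,
- $k(t)\geqslant0$ is an $n\times m$ matrix, bounded and continuous on $[0,\infty)$,
- $\gamma>0$ is a constant $n$ vector,
- $\alpha$ is a constant $m$ vector.

The rows represent goods and the columns activities. The Primal Problem is to maximize $\int_0^T\alpha\cdot z\,dt$ over bounded measurable $z\geqslant0$ subject to

$$Bz(t)\leqslant\gamma+\int_0^t k(t-s)z(s)\,ds,\qquad 0\leqslant t\leqslant T. \tag{1.1}$$

The Dual Problem is to minimize $\int_0^T\gamma\cdot w\,dt$ over bounded measurable $w\geqslant0$ subject to

$$B'w(t)\geqslant\alpha+\int_t^T k'(s-t)w(s)\,ds,\qquad 0\leqslant t\leqslant T. \tag{1.2}$$

By Theorems 1–3 of [1], both problems have extremals and their values are equal. The common value will be called $M(T)$. Constant $k$ is the case of Bellman and Tyndall.

For $\operatorname{Re}s>0$ let $\hat k(s)=\int_0^\infty e^{-st}k(t)\,dt$. A vector $v\geqslant0$, $v\neq0$, is said to be *balanced at rate* $s>0$ if

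$$Bv\leqslant\hat k(s)v. \tag{1.3}$$

It *produces every good* if $\hat k(s)v>0$. The technology is assumed throughout to be *expanding*, that is, some vector is balanced at some positive rate. Since $\hat k(s)\to0$ as $s\to\infty$, compactness shows that there is a largest such rate $\lambda>0$. This is the analogue of von Neumann's rate of expansion [5].

For $s>\lambda$ the finite linear program

$$V(s)=\max\{\,|v| : v\geqslant0,\ Bv\leqslant\gamma+\hat k(s)v\,\} \tag{1.4}$$

has a finite value. By Lemma 2.1 below there is an integer $N\geqslant1$ such that

$$V(s)\sim c\,(s-\lambda)^{-N},\qquad s\to\lambda+0. \tag{1.5}$$

Because $V$ is monotone and homogeneous in $\gamma$, the integer $N$ depends only on $B$ and $k$.

**THEOREM 1.** *Let $\alpha>0$. Then*

$$c\,T^{N-1}e^{\lambda T}\leqslant M(T)\leqslant C\,T^{N-1}e^{\lambda T},\qquad T\geqslant1. \tag{1.6}$$

*The lower bound is achieved by a single $z(t)$ which does not depend on $T$. The same holds, with $M(T)$ the supremum in the Primal Problem, if $k(t)\,dt$ is replaced by a matrix of nonnegative measures on $(0,\infty)$ whose masses on unit intervals are bounded.*

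REMARK. No indecomposability or nondegeneracy is assumed. If $k$ is a point mass $A$ at $t=1$, then (1.1) reads $Bz(t)\leqslant\gamma+Az(t-1)$. Thus Theorem 1 covers every expanding von Neumann model with a constant positive endowment.

Let $J$ be the set of activities used by some vector balanced at rate $\lambda$. Let $I$ be the set of rows in which (1.3), with $s=\lambda$, is an equality for all such vectors. Let $A_0(s)$ be the submatrix of $B-\hat k(s)$ with rows $I$ and columns $J$, and let

$$\Omega=\{\,\omega\ \text{real}:\ \operatorname{rank}A_0(\lambda+i\omega)<\max_{\operatorname{Re}s>0}\operatorname{rank}A_0(s)\,\}. \tag{1.7}$$

The minors of $A_0$ are analytic, so $\Omega$ has no finite limit point. If $k$ is constant, $\Omega$ is finite.

**THEOREM 2.** *Let $k$ be bounded and continuous, and let $\alpha$ be arbitrary. Let $N=1$, and let some vector balanced at rate $\lambda$ produce every good. Then*

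$$M(T)=e^{\lambda T}\,\big(\Phi(T)+o(1)\big),\qquad T\to\infty, \tag{1.8}$$

*where $\Phi$ is a uniform limit of trigonometric polynomials whose frequencies are integer combinations of points of $\Omega$. In particular $e^{-\lambda T}M(T)$ converges if $\Omega$ has no nonzero point.*

*The two conditions on the technology both hold if every vector balanced at rate $\lambda$ produces every good.*

The last condition will be called *indecomposability*. It follows from irreducibility in the sense of Gale [6], since a balanced vector consumes only goods that it produces.

**THEOREM 3.** *There are problems with $m=n=3$ and constant $k$ which show the following.*

(a) *If $\alpha\geqslant0$ has zero entries, the power of $T$ need not be an integer: $M(T)$ can be of exact order $T^{-1/2}e^{T}$.*

(b) *The function $\Phi$ need not be constant, even if $\alpha>0$ and the technology is indecomposable.*

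When $B=E$ and $\alpha\geqslant0$, the extremal solves a linear renewal equation. For irreducible $\hat k(\lambda)$ one then has $\Omega=\{0\}$, and (1.8) is the classical renewal theorem, in the scalar case that of Feller [7]. For powers of a reducible nonnegative matrix the power of $T$ is given by Rothblum's index theorem [8]. Growth laws of the form (1.6) are also known for dynamic programming with nonnegative matrices, where each activity has a single input [9, 10]. Those proofs rest on a decomposition into communicating classes. No corresponding result seems to be known when activities have both joint inputs and joint outputs.

Turnpike theorems for linear models [11, 12] place optimal paths near the facet determined by $I$ and $J$, under regularity assumptions; [13] is a recent survey. Their value-loss estimate is used in Lemma 4.1. The existence of a basis which stays optimal for all nearby values of a parameter, used in Lemma 2.1, is the idea of Jeroslow [14].

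The Laplace transform of (1.1) gives at once an upper bound which is too large by a factor $T$. The main step in Theorem 1 is to remove this factor by showing that any peak of activity can be converted into a level that is sustained forever. Theorem 2 is proved by pairing the primal extremal for one horizon with the dual extremal for another. It is left open whether a formula like (1.8) holds for all technologies, and which orders of growth can occur when $\alpha$ has zero entries.

## 2. LOWER BOUND

In Sections 2 and 3, if $k$ is a measure, $k(r)\,dr$ is to be read as $k(dr)$ and functions are taken to be Borel measurable.

**LEMMA 2.1.** *There is a vector $v(s)$, meromorphic at $\lambda$, which is optimal in (1.4) for all $s$ in an interval $(\lambda,\lambda+\epsilon)$. Moreover (1.5) holds with an integer $N\geqslant1$.*

PROOF. For $s>\lambda$ no vector is balanced, so the feasible set of (1.4) is a nonempty bounded polyhedron. Introduce the slack

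$$y=\gamma+\hat k(s)v-Bv\geqslant0. \tag{2.1}$$

The maximum is attained at a basic solution, determined by a nonsingular $n\times n$ submatrix of $(B-\hat k(s),\,E)$. There are finitely many submatrices, and their determinants are analytic at $\lambda$. Hence each basic solution is meromorphic at $\lambda$. On a small interval $(\lambda,\lambda+\epsilon)$ the determinants, the entries of the basic solutions, and the differences of their values all have constant sign. One basis is therefore optimal on the whole interval, and (1.5) holds with an integer $N$.

If $v_0$ is balanced at rate $\lambda$, then

$$(B-\hat k(s))v_0\leqslant(\hat k(\lambda)-\hat k(s))v_0\leqslant C(s-\lambda)\gamma .$$

Hence $V(s)\geqslant c/(s-\lambda)$ and $N\geqslant1$, which proves the lemma.

PROOF OF THE LOWER BOUND IN THEOREM 1. Let $y(s)$ be the slack of $v(s)$. For real $t$ put

$$Z(t)=\operatorname*{Res}_{s=\lambda}e^{st}v(s),\qquad Y(t)=\operatorname*{Res}_{s=\lambda}e^{st}y(s).$$

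Each entry of $v(s)$ and $y(s)$ is nonnegative to the right of $\lambda$. So each entry of $Z$ and $Y$ is either zero or $e^{\lambda t}$ times a polynomial with positive leading coefficient. The largest degree in $Z$ is $N-1$. Hence there is a $t_1\geqslant1$ such that

$$Z(t)\geqslant0,\qquad Y(t)\geqslant0,\qquad |Z(t)|\geqslant c\,t^{N-1}e^{\lambda t},\qquad t\geqslant t_1. \tag{2.2}$$

Multiply (2.1) by $e^{st}$ and integrate around a small circle about $\lambda$. The term $\gamma$ drops out, leaving

$$BZ(t)+Y(t)=\int_0^\infty k(r)Z(t-r)\,dr .$$

Let $z(t)=\delta Z(t+t_1)$ for $t\geqslant0$. Then

$$Bz(t)\leqslant\int_0^t k(r)z(t-r)\,dr+\delta\int_t^\infty k(r)Z(t+t_1-r)\,dr .$$

The last integral is bounded uniformly in $t$, because $Z$ decays exponentially at $-\infty$. Since $\gamma>0$, the function $z$ satisfies (1.1) for every $T$ if $\delta>0$ is small. With $\alpha>0$ and (2.2) this gives the lower bound.

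## 3. UPPER BOUND

Put

$$u(t)=e^{-\lambda t}z(t),\qquad \kappa(t)=e^{-\lambda t}k(t),\qquad g(t)=e^{-\lambda t}\gamma .$$

A locally bounded $u\geqslant0$ which vanishes for $t<0$ will be called a *plan* if

$$Bu(t)\leqslant g(t)+(\kappa*u)(t),\qquad t\geqslant0. \tag{3.1}$$

Every feasible $z$, continued by zero, gives a plan. A plan remains a plan if it is set equal to zero after any given time.

Stop a plan at time $T\geqslant1$ and take the Laplace transform of the corresponding $z$ at $s=\lambda+1/T$. Then $s\hat z(s)$ is feasible in (1.4). Hence by (1.5) every plan satisfies

$$\int_0^T|u(t)|\,dt\leqslant CT^N,\qquad T\geqslant1. \tag{3.2}$$

**LEMMA 3.1.** *Let $\psi(t)=1+e^{-\lambda t/2}$. There is a $t_0>0$ such that*

$$\int_0^t\kappa(r)\psi(t-r)\,dr\geqslant\psi(t)\,\hat k(\lambda),\qquad t\geqslant t_0. \tag{3.3}$$

PROOF. The left side minus the right side is

$$e^{-\lambda t/2}\big(\hat k(\lambda/2)-\hat k(\lambda)\big)-\int_t^\infty\kappa(r)\psi(t-r)\,dr .$$

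An entry of $k$ which vanishes identically contributes zero. For any other entry the first term is a positive multiple of $e^{-\lambda t/2}$, while the second is $O(e^{-\lambda t})$. This proves the lemma.

**LEMMA 3.2.** *Let $H(T)$ be the supremum of $\int_{t-1}^t|u(s)|\,ds$ over all plans $u$ and all $t\leqslant T$. Then $H(T)\leqslant CT^{N-1}$ for $T\geqslant1$.*

PROOF. By (3.2), $H$ is finite. If the lemma is false, there are $T_\nu\to\infty$ such that $H_\nu=H(T_\nu)$ satisfies

$$H_\nu/T_\nu^{N-1}\to\infty. \tag{3.4}$$

Choose plans $u_\nu$ and times $t_\nu\leqslant T_\nu$ with $\int_{t_\nu-1}^{t_\nu}|u_\nu|\,dt\geqslant H_\nu/2$.

It will first be shown that the recent past of $u_\nu$ contains a large multiple of a balanced vector. For $0<\epsilon<\lambda$ let

$$v_\nu(\epsilon)=\frac1{H_\nu}\int_0^{t_\nu}e^{-\epsilon(t_\nu-t)}u_\nu(t)\,dt .$$

Then

$$\tfrac12e^{-\epsilon}\leqslant|v_\nu(\epsilon)|\leqslant(1-e^{-\epsilon})^{-1}.$$

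Multiplying (3.1) by $e^{-\epsilon(t_\nu-t)}$ and integrating over $[0,t_\nu]$ gives

$$Bv_\nu(\epsilon)\leqslant\frac{\gamma}{\lambda H_\nu}+\hat k(\lambda-\epsilon)\,v_\nu(\epsilon).$$

Pass to a subsequence along which $v_\nu(\epsilon)$ converges for each $\epsilon=\lambda/2,\lambda/4,\ldots$. Since $H_\nu\to\infty$, the limit $v_\infty(\epsilon)$ is balanced at rate $\lambda-\epsilon$. Let $v$ be a limit point of $v_\infty(\epsilon)/|v_\infty(\epsilon)|$ as $\epsilon\to0$. Then $|v|=1$ and $v$ is balanced at rate $\lambda$.

Fix an $\epsilon$ for which $v_\infty(\epsilon)$ is positive wherever $v$ is, and a $\delta>0$ with $v_\infty(\epsilon)\geqslant4\delta v$. Then $v_\nu(\epsilon)\geqslant3\delta v$ for large $\nu$. The times $t<t_\nu-L$ contribute at most $e^{-\epsilon L}/(1-e^{-\epsilon})$ to $|v_\nu(\epsilon)|$. Choose an integer $L$ for which this is less than $\delta$ times the least positive entry of $v$. It follows that for large $\nu$

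$$\int_{t_\nu-L}^{t_\nu}u_\nu(t)\,dt\geqslant2\delta H_\nu v. \tag{3.5}$$

Next this amount is spread over an interval. For $r\geqslant0$ the delayed function $u_\nu(t-r)$ satisfies (3.1) with $e^{\lambda r}g$ in place of $g$. Hence

$$\bar u(t)=c_0\int_0^{L+t_0}u_\nu(t-r)\,dr,\qquad \frac1{c_0}=\int_0^{L+t_0}e^{\lambda r}\,dr,$$

is a plan. Put $\beta_\nu=c_0\delta H_\nu$. By (3.5) and $\psi\leqslant2$,

$$\bar u(t)\geqslant\beta_\nu\,\psi(t-t_\nu)\,v,\qquad t_\nu\leqslant t\leqslant t_\nu+t_0. \tag{3.6}$$

Finally, let $\tilde u(t)=\bar u(t)$ for $t\leqslant t_\nu+t_0$, and let $\tilde u(t)=\beta_\nu\psi(t-t_\nu)v$ for later $t$. For these later times (3.6) and (3.3) give

$$(\kappa*\tilde u)(t)\geqslant\beta_\nu\,\psi(t-t_\nu)\,\hat k(\lambda)v\geqslant B\tilde u(t).$$

Thus $\tilde u$ is a plan, and $|\tilde u(t)|\geqslant\beta_\nu$ for all $t\geqslant t_\nu$. Applying (3.2) on $[0,2T_\nu]$ gives $c_0\delta H_\nu T_\nu\leqslant CT_\nu^N$. Since $c_0$ and $\delta$ do not depend on $\nu$, this contradicts (3.4) and proves the lemma.

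If $z$ is feasible on $[0,T]$, then summing over unit intervals,

$$\int_0^T|z(t)|\,dt\leqslant H(T)\sum_{l\geqslant0}e^{\lambda(T-l)}\leqslant CT^{N-1}e^{\lambda T}.$$

This completes the proof of Theorem 1.

## 4. PROOF OF THEOREM 2

Let $A=B-\hat k(\lambda)$. By Tucker's theorem [15], for any real matrix $A$ there are $v^*\geqslant0$ and $w^*\geqslant0$ with

$$Av^*\leqslant0,\qquad A'w^*\geqslant0,\qquad v^*+A'w^*>0,\qquad w^*-Av^*>0 .$$

If $v$ is balanced at rate $\lambda$, then $w^*\cdot Av$ is both nonpositive and nonnegative, and so is zero. It follows that $v^*$ is positive exactly on $J$ and $A'w^*$ exactly off $J$. Likewise $w^*$ is positive exactly on $I$ and $-Av^*$ exactly off $I$. Also $w^*\ne0$, since $Av^*<0$ would contradict the maximality of $\lambda$.

The last assertion of the theorem can now be proved. As $s\to\lambda+0$, $(s-\lambda)^Nv(s)$ tends to a vector balanced at rate $\lambda$. If this vector produces every good, then

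$$w^*\cdot\gamma\geqslant w^*\cdot(B-\hat k(s))v(s)\geqslant w^*\cdot(\hat k(\lambda)-\hat k(s))v(s)\geqslant c\,(s-\lambda)^{1-N}$$

for $s$ near $\lambda$. Hence $N=1$.

From now on $N=1$ and $\hat k(\lambda)v^*>0$, as the hypotheses imply. Put

$$\mu(T)=e^{-\lambda T}M(T),\qquad a(t)=e^{-\lambda t}\alpha,\qquad p(t)=e^{-\lambda(T-t)}w(t),$$

with $p=0$ outside $[0,T]$. For bounded $u$ and $p$ on the real line define

$$\mathcal Yu=\kappa*u-Bu,\qquad (\mathcal Qp)(t)=B'p(t)-\int_t^\infty\kappa'(r-t)p(r)\,dr .$$

The two problems then require that the slacks

$$y=g+\mathcal Yu,\qquad q=\mathcal Qp-a(T-t)$$

be nonnegative on $[0,T]$. For extremal $u$ and $p$,

$$\mu(T)=\int_0^Ta(T-t)\cdot u(t)\,dt=\int_0^Tg(t)\cdot p(t)\,dt .$$

The value at prices $p$ of the output still to come from activity before time $t$ is

$$[u,p](t)=\int_{-\infty}^t\int_t^\infty p(r)\cdot\kappa(r-s)u(s)\,dr\,ds. \tag{4.1}$$

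This is absolutely continuous in $t$, and almost everywhere

$$\frac d{dt}[u,p]=-u\cdot\mathcal Qp-p\cdot\mathcal Yu. \tag{4.2}$$

Subscripts $I$, $J$, $I^c$, $J^c$ will denote the corresponding parts of a vector.

**LEMMA 4.1.** *Every plan satisfies $|u|\leqslant C$, and for every $T$*

$$\int_0^T\big(|y_I|+|u_{J^c}|\big)\,dt\leqslant C. \tag{4.3}$$

*For every $T$ there is an extremal $p$ with $|p|\leqslant C$ and*

$$\int_0^T\big(|q_J|+|p_{I^c}|\big)\,dt\leqslant C. \tag{4.4}$$

PROOF. By Lemma 3.2 with $N=1$, $\kappa*u$ is bounded. Since $B$ has no zero column, (3.1) then bounds $u$. Hence $\mu$ is bounded. Stopping $u$ at $T$ and integrating $w^*\cdot y$ over $[0,\infty)$ gives

$$w^*\cdot\int y\,dt+A'w^*\cdot\int u\,dt=w^*\cdot\gamma/\lambda,$$

which implies (4.3).

Let $p$ be extremal. Integrating (4.2) over $[0,T]$ shows that for every plan $u$

$$\int_0^T(u\cdot q+p\cdot y)\,dt=\mu(T)-\int_0^Ta(T-t)\cdot u\,dt\leqslant C. \tag{4.5}$$

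Let $u^*=\delta\psi(t)v^*$ for $t\geqslant0$, where $\delta>0$ is so small that $2\delta\hat k(\lambda)v^*\leqslant g(t_0)$. Using this inequality for $t<t_0$ and (3.3) for $t\geqslant t_0$, one finds that $u^*$ is a plan with slack at least $-\delta Av^*$. Putting $u^*$ in (4.5) gives (4.4) for every extremal $p$.

Choose $0<h<r_0$ with $\int_h^{r_0}\kappa(s)v^*\,ds>0$. If $u^*$ is stopped at time $t$, its slack at a time $r\in(t,t+h]$ is at least $g(r_0)$ when $r\leqslant r_0$, and at least $\delta\int_h^{r_0}\kappa v^*ds$ when $r>r_0$. Hence (4.5) gives $\int_t^{t+h}|p|\,dr\leqslant C$ for all $t$. Therefore every entry of

$$a(T-t)+\int_t^T\kappa'(r-t)p(r)\,dr$$

is at most a constant $C_1$.

As in Lemma 3.1 of [1], cut off each entry of $p$ at $C_1/b$, where $b$ is the least positive entry of $B$. Each entry of $B'p$ is then either unchanged or at least $C_1$, and the integral term does not increase. So the new $p$ is feasible. Its cost is no larger, so it is extremal, and the lemma is proved.

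**LEMMA 4.2.** *Let $U$ and $P$ be bounded and measurable on the real line, with*

$$U_{J^c}=0,\qquad(\mathcal YU)_I=0,\qquad P_{I^c}=0,\qquad(\mathcal QP)_J=0. \tag{4.6}$$

*Then $\varphi(\tau)=[U(\cdot+\tau),P](t)$ does not depend on $t$, and $\varphi$ is a uniform limit of trigonometric polynomials with frequencies in $\Omega$.*

PROOF. The first statement follows from (4.2). Since $\varphi$ is a convolution of $U$ with an integrable function, it is bounded and uniformly continuous.

Only the rows $I$ and the columns $J$ are involved in what follows. There $-\mathcal Y$ acts on Fourier transforms as multiplication by $A_0=A_0(\lambda+i\omega)$. Off $\Omega$ the rank of $A_0$ is constant, so its Moore–Penrose inverse $A_0^+$ is smooth in $\omega$.

Let $f$ be a scalar function whose Fourier transform $\tilde f$ is smooth, with compact support disjoint from $\Omega$. Let $X$ be the rapidly decreasing matrix function with transform $\tilde f\,(E-A_0^+A_0)$. The transform of $fE-X$ is $(\tilde fA_0^+)A_0$, so (4.6) gives $f*U=X*U$.

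Each column $X_j$ satisfies $(\mathcal YX_j)_I=0$, because $A_0(E-A_0^+A_0)=0$. By (4.2), $[X_j(\cdot+\tau),P](t)$ is constant in $t$. It tends to zero as $t\to\infty$, and so it vanishes for every $\tau$. Hence

$$(f*\varphi)(\tau)=\sum_j\int_{-\infty}^\infty U_j(s)\,[X_j(\cdot+\tau-s),P](0)\,ds=0 .$$

Thus the Fourier transform of $\varphi$, as a distribution, is supported in $\Omega$.

Convolve $\varphi$ with an approximate identity whose transforms are smooth and compactly supported. The results converge uniformly to $\varphi$. Each is bounded and has a transform supported in a finite subset of $\Omega$, and so is a trigonometric polynomial. This proves the lemma.

**LEMMA 4.3.** *Let $T_\nu\to\infty$ and $T'_\nu\to\infty$. Suppose that $\Delta_\nu=T'_\nu-T_\nu$ satisfies $e^{i\omega\Delta_\nu}\to1$ for every $\omega\in\Omega$. Then $\mu(T_\nu)-\mu(T'_\nu)\to0$.*

PROOF. By symmetry it is enough to show that every subsequence has a further subsequence along which $\mu(T_\nu)\leqslant\mu(T'_\nu)+o(1)$. The index $\nu$ will be dropped except on $t_\nu$.

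Let $u$ be a primal extremal for $T$, and let $p$ be the dual extremal for $T'$ given by Lemma 4.1. Put $S=\min(T,T')$ and divide $[S/3,2S/3]$ into about $\sqrt S$ equal intervals. On one of them the integrals in (4.3) and (4.4) are both $O(S^{-1/2})$. Let $t_\nu$ be its midpoint.

Along a subsequence, $u(t_\nu+\cdot)\to U$ and $p(t_\nu+\cdot)\to P$ in the weak\* topology of $L^\infty$. The limits satisfy (4.6) and

$$U\geqslant0,\qquad \mathcal YU\geqslant0,\qquad P\geqslant0,\qquad\mathcal QP\geqslant0 .$$

By dominated convergence, $\int_{-\infty}^0\kappa(r-s)u(t_\nu+s)\,ds$ converges in $L^1(0,\infty)$ as a function of $r$. Hence in a bracket (4.1) evaluated at $t_\nu$, replacing $u$ by $U(\cdot-t_\nu)$ makes an error $o(1)$, uniformly over all second arguments bounded by $C$. The corresponding statement holds for $p$ and $P$. Let $\varphi$ be as in Lemma 4.2.

On $[0,t_\nu]$, (4.2) gives $\frac d{dt}[u,p]\leqslant g\cdot p+Ce^{-\lambda(T'-t)}$. Since $[u,p](0)=0$,

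$$\varphi(0)=[u,p](t_\nu)+o(1)\leqslant\mu(T')+o(1). \tag{4.7}$$

Now align the two terminal times by putting $\tilde p(t)=p(t+\Delta)$. Let $r=\max(t_\nu,\,t_\nu-\Delta)$, so that $r\to\infty$ and $T-r\to\infty$. On $[r,T]$,

$$\frac d{dt}[u,\tilde p]\leqslant g\cdot\tilde p-a(T-t)\cdot u,$$

and $[u,\tilde p](T)=0$. Hence

$$\mu(T)\leqslant[u,\tilde p](r)+o(1). \tag{4.8}$$

Suppose first that $\Delta\geqslant0$. In the bracket replace $u$ by $U(\cdot-t_\nu)$. On $[t_\nu-\Delta,t_\nu]$ the derivative of $[U(\cdot-t_\nu),\tilde p]$ is at most $Ce^{-\lambda(T-t)}$. Therefore

$$[u,\tilde p](r)\leqslant[U(\cdot-t_\nu),\tilde p](t_\nu-\Delta)+o(1)=\varphi(-\Delta)+o(1).$$

Suppose next that $\Delta<0$. Replace $\tilde p$ by $P(\cdot-r)$. On $[t_\nu,r]$ the derivative of $[u,P(\cdot-r)]$ is at most $Ce^{-\lambda t}$. Therefore

$$[u,\tilde p](r)\leqslant[u,P(\cdot-r)](t_\nu)+o(1)=[U,P(\cdot+\Delta)](0)+o(1).$$

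The last bracket equals $[U(\cdot-\Delta),P](\Delta)=\varphi(-\Delta)$.

In both cases (4.8) gives $\mu(T)\leqslant\varphi(-\Delta)+o(1)$. By Lemma 4.2 and the hypothesis on $\Delta$, $\varphi(-\Delta)\to\varphi(0)$. With (4.7) this proves the lemma.

To finish, let $\theta(T)=(e^{i\omega T})_{\omega\in\Omega}$, a point of a compact metrizable torus. Let $\Gamma$ be the set of limit points of $\theta(T)$ as $T\to\infty$. There are $\tau_\nu\to\infty$ with $\theta(\tau_\nu)\to1$, so $\Gamma$ contains every $\theta(T)$.

By Lemma 4.3 and the boundedness of $\mu$, whenever $T_\nu\to\infty$ and $\theta(T_\nu)\to x$, the sequence $\mu(T_\nu)$ has a limit $F(x)$ depending only on $x$. A diagonal argument shows that $F$ is continuous on $\Gamma$. Compactness then gives $\mu(T)-F(\theta(T))\to0$. By the Stone–Weierstrass theorem, $\Phi=F\circ\theta$ has the stated form, and Theorem 2 is proved.

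## 5. PROOF OF THEOREM 3

(a) Maximize $\int_0^Tz_3\,dt$ subject to $z\geqslant0$ and

$$z_1+z_2+z_3\leqslant1+\int_0^tz_1\,ds,\qquad z_2\leqslant1+\int_0^tz_2\,ds,\qquad z_3\leqslant1+\int_0^t(z_2+z_3)\,ds .$$

Here $\lambda=1$. Let $u=e^{-t}z$, and let $x_i$ be $e^{-t}$ times the $i$th right side. Then $x_i(0)=1$ and

$$\dot x_1=u_1-x_1\leqslant-u_2-u_3,\qquad\dot x_2=u_2-x_2\leqslant0,\qquad\dot x_3=u_2+u_3-x_3\leqslant x_2 .$$

The first relation gives $\int(u_2+u_3)\,dt\leqslant1$. The other two then give $\int x_2\,dt\leqslant2$ and $\int x_3\,dt\leqslant2$. Since $x_2$ is nonincreasing, $x_2(t)\leqslant2/t$.

Let $T\geqslant4$. On $[T-\sqrt T,T]$ one has $\dot x_3\leqslant4/T$, so that $x_3(t)\geqslant x_3(T)-4/\sqrt T$. Integrating over this interval gives $x_3(T)\leqslant6/\sqrt T$. Hence $M(T)\leqslant6T^{-1/2}e^T$.

For the lower bound take

$$u_2=\frac1{4T},\qquad u_3=\frac{\max(0,\,t-T+\sqrt T)}{4T},\qquad u_1=x_1-u_2-u_3 .$$

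Then $x_1=1-\int_0^t(u_2+u_3)\,ds\geqslant5/8$, so $u_1\geqslant0$. Each of $d=x_2-u_2$ and $d=x_3-u_3$ satisfies $\dot d\geqslant-d$ and $d(0)>0$, and so stays positive. Thus $z$ is feasible, and

$$M(T)\geqslant\int_{T-1}^Te^tu_3\,dt\geqslant\tfrac18\,T^{-1/2}e^{T-1}.$$

(b) Let $R$ be a $3\times3$ cyclic permutation matrix, and take

$$B=2E+R+R^2,\qquad k=2E+2R,\qquad\alpha=\gamma=8\cdot\mathbf 1+\xi,$$

where $\mathbf 1=(1,1,1)'$ and $\xi=(1,0,-1)'$. Since $B>0$, the technology is indecomposable.

Both $B$ and $k$ have column sums $4$ and multiply $\mathbf 1$ by $4$, so $\lambda=1$. On the plane orthogonal to $\mathbf 1$ they act as $E$ and $E+G$ respectively. Here $G=R-R^2$ is skew, with eigenvalues $\pm i\sqrt3$ on that plane. Hence

$$z(t)=e^t\big(2\cdot\mathbf 1+e^{tG}\xi\big),\qquad w(t)=e^{T-t}\big(2\cdot\mathbf 1+e^{-(T-t)G}\xi\big)$$

satisfy (1.1) and (1.2) with equality. They are positive, since $e^{tG}\xi$ has Euclidean length $\sqrt2$. Both have the value $\int_0^Te^t(48+2\cos\sqrt3\,t)\,dt$, and so both are extremal. Therefore

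$$e^{-T}M(T)=48+\cos\big(\sqrt3\,T-\pi/3\big)+O(e^{-T}),$$

which completes the proof of Theorem 3.
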